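# Annealed Straight-Through Training Performs Optimal Brain Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantized model is obtained either by training through the quantizer with the straight-through estimator (STE), or by rounding a trained model with second-order information. Existing theory explains why STE weights oscillate, but not where they end when the learning rate is annealed. We prove that under slow geometric decay, STE executes Optimal Brain Quantization (OBQ), the greedy algorithm behind GPTQ. The weights freeze one at a time, in the order and at the values chosen by OBQ, although no Hessian is ever computed. The OBQ saliencies are the activation energies that set the plateau lengths. The result holds for regression with arbitrary covariance when label noise dominates, and for well-specified multilayer networks on fine grids. For block-correlated inputs in the high-dimensional limit, STE reaches the OBQ output with linearly many samples, at every bit width and noise level.

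## I. INTRODUCTION

Low-bit neural networks are produced in two ways. Quantization-aware training keeps real-valued latent weights and updates them with gradients evaluated at their rounded values. This rule is the straight-through estimator (STE) [1], [2]. Post-training quantization (PTQ) instead rounds a trained model with the help of a Hessian. A standard family of PTQ methods descends from Optimal Brain Quantization (OBQ) [3], which repeatedly rounds the cheapest weight and re-optimizes the others. GPTQ [4] is its fixed-order version.

The output of PTQ is known by construction, but the output of STE is not. At a constant learning rate the quantized weights generally keep flipping, and a smaller rate does not stop them [5]. Ichikawa, Kashiwamura and Sakata [6] quantified this effect for high-dimensional regression with isotropic inputs. For a grid of spacing $\Delta$ and a target at fractional position $p$ in its cell, their equations give an excess error proportional to $\Delta^2p(1-p)$ as the learning rate vanishes. Rounding to the nearest level achieves the smaller value $\Delta^2\min(p,1-p)^2$.

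Those authors also observe that their objective is the one solved by layer-wise PTQ, and they name structured data and multilayer models as the next goals. In those settings, a good quantizer must make the weights compensate for each other's errors. It is natural to ask whether STE does so, and how its answer compares with that of PTQ.

We settle this question for a learning rate that decays geometrically and slowly. In the three settings below, the two approaches return the same weights.

### A. Contribution

- We show that annealed STE freezes the weights in the OBQ order and ends at the OBQ output, provided that the gradient noise has approximately the shape of the Hessian. Its strength may follow any bounded positive profile in time (Theorem IV.2).
- We determine the plateau lengths. For regression with arbitrary covariance and dominant label noise, the logarithm of each freezing time is proportional, up to an explicit small error, to the largest saliency met so far (Theorem IV.3).
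- In the high-dimensional model of [6], extended to block-correlated inputs, we remove every condition on label noise, bit width and input precision (Theorem V.2). For isotropic inputs, annealing replaces the error floor of [6] by the global optimum.
- For multilayer networks on fine grids, we show that STE performs OBQ with the Hessian of the whole network, including the couplings between layers (Theorem VI.1).

## II. RELATED WORK

### A. STE Dynamics.

Convex analyses bound the loss of STE up to a floor that depends on the grid [7]. Exact recovery is known for certain teachers that lie on the grid [8]. If the step sizes have infinite sum, STE can come to rest only at a stationary point of the real-valued problem on the quantization range [9], [10]. Generic targets inside the range therefore require summable steps. Oscillation has been treated by freezing weights explicitly [5], and a bias of STE toward low-loss basins is studied in [11]. To our knowledge, no earlier result identifies the grid point at which annealed STE stops on correlated data.

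### B. Second-Order Rounding.

OBQ [3] adapts the Optimal Brain Surgeon update [12] to quantization. For a fixed order, the procedure admits error bounds in terms of a triangular factorization of the Hessian [13] and coincides with Babai's nearest-plane algorithm [14]. These works analyze a designed algorithm. Here the same algorithm, including its greedy order, arises from first-order stochastic training.

### C. High-Dimensional and Small-Noise Limits.

Scaling limits of online learning [15], [6] describe typical trajectories on bounded time intervals. Freezing is a rare event, so we use ideas from the theory of metastability: renewal, exponential martingales and change of measure [16], [17]. We also use a Moreau envelope as a Lyapunov function, as in [18], and an exchangeability argument in the spirit of [19]. The main new ingredient is an envelope built on a truncated ball. It bounds all wrong exits at once, despite the discontinuous drift and the varying noise strength.

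## III. PROBLEM SETUP

### A. Notation.

We write $|\cdot|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\mathbf 1_i$ for the $i$th basis vector. For an index set $F$, $H_{FF}^{-1}$ is the inverse of the principal submatrix $H_{FF}$. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on the history before sample $t$ is drawn. The decay rate is $\gamma$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-e^{-c/\gamma}$ for all small $\gamma$. Positive constants $c,C$ do not depend on $\gamma$ and may change between lines.

### B. Data Model and Quantized Predictor.

We use the model of [6] with a general input covariance and no ridge term:
$$x\sim\mathcal N(0,\Sigma),\qquad y=\frac{x^\top w^*}{\sqrt d}+\xi,\qquad \hat y=\frac{\psi(w)^\top\varphi(x)}{\sqrt d},$$
where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x\in\mathbb R^d$. The quantizer $\psi$ maps each coordinate to the nearest level in $\Omega=\{-\omega+k\Delta\}_{k=0}^L$, where $\Delta=2\omega/L$. Its thresholds are the midpoints between levels, and ties are rounded up. Any $L\ge1$ is allowed. The map $\varphi$ is the identity or a second quantizer of this form.

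### C. Generalization Metric.

Let $H=\mathbb E[\varphi(x)\varphi(x)^\top]\succ0$ and $w^\circ=H^{-1}\mathbb E[\varphi(x)x^\top]w^*$. The mean squared prediction error of a weight vector $v$ is
$$\varepsilon_g(v)=\varepsilon^\circ+\tfrac1d\|v-w^\circ\|_H^2,\tag{1}$$
where $\varepsilon^\circ$ is the error of the best real-valued weights $w^\circ$.

### D. Annealed Straight-Through Estimator.

Each step uses a fresh sample:
$$w^{t+1}=w^t-\eta_t\,\frac{\hat y^t-y^t}{\sqrt d}\,\varphi(x^t),\qquad \eta_t=R\gamma\Big(1-\frac\gamma d\Big)^t.\tag{2}$$
In the time $\tau=t/d$, the learning rate decays at rate $\gamma$ and has total mass $R$.

### E. Optimal Brain Quantization.

**Definition III.1.** Given $(H,w^\circ)$, let $u^0$ minimize $\|u-w^\circ\|_H$ over $[-\omega,\omega]^d$, and let $F_0=\{i:|u_i^0|<\omega\}$. For $j=1,\dots,|F_0|$, put $F=F_{j-1}$ and choose the pair $(i_j,\hat v_j)\in F\times\Omega$ that minimizes the *saliency*
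$$S(i,v)=\frac{(v-u_i^{j-1})^2}{[H_{FF}^{-1}]_{ii}}.$$
Let $S_j$ and $S_j'$ be the smallest and second smallest saliencies. Set $F_j=F\setminus\{i_j\}$, leave the coordinates outside $F$ unchanged, and update
$$u_F^j=u_F^{j-1}+\frac{\hat v_j-u_{i_j}^{j-1}}{[H_{FF}^{-1}]_{i_ji_j}}\,H_{FF}^{-1}\mathbf 1_{i_j}.\tag{3}$$
The final vector is denoted by $\mathrm{OBQ}(H,w^\circ)$.

If $w^\circ$ lies inside the range, then $u^0=w^\circ$ and this is the greedy rule of [3]. The initial projection accounts for clipping.

**Definition III.2.** The instance $(H,w^\circ)$ is *generic* if $u_i^0\notin\Omega$ for $i\in F_0$, $[H(u^0-w^\circ)]_i\ne0$ for $i\notin F_0$, and $S_j<S_j'$ for every $j$. Its *gap* is $\Gamma=\min_jS_j'/S_j-1$.

For fixed $H$, the non-generic targets lie in finitely many hyperplanes, so almost every target is generic.

For $i\in F_0$, let $v_i^-<v_i^+$ be the levels adjacent to $u_i^0$, and let $\theta_i$ be their midpoint. The *cell* is the set of $v$ with $v_i\in[v_i^-,v_i^+]$ for $i\in F_0$ and $v_i=u_i^0$ otherwise. Let $D$ be the maximum of $\|v-w^\circ\|_H$ over the cell.

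## IV. MICROSCOPIC DYNAMICS

We first fix the dimension and study the recursion
$$w^{t+1}=w^t-Rhq^t\big[H(\psi(w^t)-w^\circ)-\zeta^t\big],\qquad h=\gamma\kappa,\quad q=1-h,\tag{4}$$
where $\zeta^t$ is the gradient noise and $\kappa\in(0,1]$ may depend on $\gamma$. The update (2) has this form with $\kappa=1/d$. The following assumption says that $\zeta^t$ behaves like a Gaussian vector with covariance $\varepsilon_tH/\kappa$, up to a factor $1+\delta$.

**Assumption IV.1.** There are constants $\delta\ge0$ and $0<\varepsilon_-\le\varepsilon_+$, and a deterministic sequence $\varepsilon_t\in[\varepsilon_-,\varepsilon_+]$, such that the following hold as $\gamma\to0$. The error terms are uniform in $t$, in the history, and in $\lambda$ on bounded sets.

- **(A1)** $\mathbb E_t\zeta^t=o(1)$ and $\mathbb E_t[\,|\kappa\zeta^t|^2e^{c|\kappa\zeta^t|}]\le C\kappa$.
- **(A2)** If $\psi(w^t)$ is a vertex of the cell and $\|\lambda\|_H\le3D/\varepsilon_-$, then
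$$\log\mathbb E_te^{\kappa\lambda^\top\zeta^t}\le\kappa\Big(\frac{1+\delta}2\,\varepsilon_t\|\lambda\|_H^2+o(1)\Big).$$
- **(A3)** For each $\lambda$ there is an alternative conditional law of sample $t$ under which $\zeta^t$ has mean $\varepsilon_tH\lambda+o(1)$ and second moment $O(1/\kappa)$. Its relative entropy with respect to the true law is at most $\kappa(\varepsilon_t\|\lambda\|_H^2/2+o(1))$.

Let $t_j$ be the first step from which the quantized weight $\psi(w^t_{i_j})$ stays constant.

**Theorem IV.2.** *Let $(H,w^\circ)$ be generic and fix any $w^0$. There is $R_*<\infty$ with the following property. If $R>R_*$ and Assumption IV.1 holds with $\delta<\Gamma$, then for every $\beta>0$, w.h.p.:*

1. *For all $t$ with $ht\ge e^{C/\gamma}$,*
$$\psi(w^t)=\mathrm{OBQ}(H,w^\circ),$$
*and every latent weight is at distance at least $cq^t$ from every threshold.*
2. *The weights freeze in the OBQ order: $t_1<t_2<\dots<t_{|F_0|}$.*
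3. *With $\bar S_j=\max_{l\le j}S_l$,*
$$\frac{\bar S_j}{(1+\delta)\varepsilon_+}-\beta\le\gamma\log(ht_j)\le\frac{\bar S_j}{\varepsilon_-}+\beta.$$

*The constants, and the range of admissible $\gamma$, depend on $\kappa$ and $(\varepsilon_t)$ only through the bounds in Assumption IV.1.*

The proof is given in Appendices A–C. We outline the mechanism here. The latent weights first gather at the thresholds $\theta_i$. We measure their offsets in units of the remaining learning rate $Rq^t$ and whiten them. In the time $ht$, the result follows
$$\dot Y=Y-e(Y)+\text{small isotropic noise},\qquad e(Y)\in\arg\max_{e\in K}\langle Y,e\rangle,$$
where $K$ is the cell, centered at the current minimizer and viewed in the metric of $H$.

The term $-e(Y)$ holds the weights at the thresholds. The term $Y$ comes from the decay and pushes them away. The origin is stable, and a weight freezes when the noise carries $Y$ across a facet of $K$. The cheapest exit is through the nearest facet. The squared distances to the facet hyperplanes are the saliencies, and the nearest point of the nearest facet is the update (3). After the exit, the same picture holds in one dimension fewer.

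### A. Regression with Arbitrary Covariance.

**Theorem IV.3.** *Consider (2) with unquantized inputs and any $\Sigma\succ0$ such that $(\Sigma,w^*)$ is generic. Suppose that*
$$\delta:=\frac{25D^2}{d\sigma^2}<\min\{\Gamma,1/4\}.$$
*Then Theorem IV.2 applies with $\varepsilon_\pm=\sigma^2$. In particular, for $R>R_*$, STE ends at $\mathrm{OBQ}(\Sigma,w^*)$ w.h.p., and*
$$\frac{\bar S_j}{(1+\delta)\sigma^2}-\beta\le\gamma\log t_j\le\frac{\bar S_j}{\sigma^2}+\beta.$$

The proof is in Appendix D. The ratio $D^2/d$ is the largest excess error in the cell, and it is at most $\Delta^2\lambda_{\max}(\Sigma)$ for a teacher inside the range. The condition can always be met by adding independent Gaussian noise to the labels.

## V. MACROSCOPIC DYNAMICS

In high dimension, the errors of all the other weights act as label noise for any small group of weights. The noise strength is then the generalization error itself, which changes during training. We do not need a closed equation for it, because Theorem IV.2 holds uniformly over noise profiles.

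**Assumption V.1.** The coordinates are divided into $d/m$ blocks of a fixed size $m$, and $\Sigma$ is block diagonal. The block triples $(\Sigma_l,w_l^*,w_l^0)$ are drawn independently from a fixed law, with $\Sigma_l$ and $w_l^*$ bounded. The corresponding instance $(H_l,w_l^\circ)$ is almost surely generic.

Isotropic inputs, as in [6], correspond to $m=1$. Let $v^{\rm OBQ}$ be the result of applying OBQ to each block. Let $\mathcal E_d(\tau)$ be the expected fraction of coordinates in which $\psi(w^{\lfloor\tau d\rfloor})$ and $v^{\rm OBQ}$ differ.

**Theorem V.2.** *Under Assumption V.1, for every weight grid, every input quantizer and every $\sigma\ge0$, the iterates of (2) satisfy*
$$\lim_{R\to\infty}\ \limsup_{\gamma\to0}\ \limsup_{\tau\to\infty}\ \limsup_{d\to\infty}\ \mathcal E_d(\tau)=0.$$
*In the same iterated limit, the generalization error converges in $L^1$ to*
$$\lim_{d\to\infty}\varepsilon^\circ+\frac1m\,\mathbb E\Big[\|u^0-w^\circ\|_H^2+\sum_jS_j\Big],\tag{5}$$
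*where the expectation is over one block. If the block law has finite support, then for every sufficiently large fixed $R$, all small $\gamma$ and all $\tau\ge e^{C/\gamma}$,*
$$\limsup_{d\to\infty}\mathcal E_d(\tau)\le e^{-c/\gamma}.$$

The proof is in Appendix E. The three terms of (5) are the costs of label noise and input quantization, of clipping, and of rounding. In the finitely supported case, the number of samples is linear in $d$ and polynomial in the inverse of the tolerated mismatch.

## VI. RESULTS

### A. Isotropic Inputs.

Take $m=1$, $\Sigma_l=1$ and a constant teacher, as in the fixed-point analysis of [6]. Suppose that $w^\circ$ lies inside the range, at fractional position $p\notin\{0,1/2,1\}$. By (5), annealed STE has limiting excess error
$$H\Delta^2\min(p,1-p)^2.$$
This is the global minimum over the grid. The constant-rate fixed point of [6] has excess error $H\Delta^2p(1-p)$, which is twice as large on average over uniform $p$.

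### B. Correlated Inputs.

With correlations, STE compensates for rounding errors. Consider a block with $H=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^\top$, where $0\le\varrho<1$, and a target inside the range. We have
$$\frac1{[H_{FF}^{-1}]_{ii}}=\min_{x:\,x_i=1}x^\top H_{FF}x\le2(1-\varrho)\qquad\text{if }|F|\ge2.$$
Hence $\sum_jS_j\le\frac{\Delta^2}4[1+2(m-1)(1-\varrho)]$. For a target uniform in its cell, rounding to the nearest level has mean error $m\Delta^2/12$. As $\varrho\to1$, annealed STE is better by a factor of at least $m/3$.

STE also inherits the mistakes of OBQ. Take the levels $\{-1,0,1\}$, the target $w^\circ=(0.1,0.5)$, and $H=(1,2)^\top(1,2)+\mu I$ with small $\mu>0$. OBQ rounds the first weight to $0$, which moves the second to $0.5+0.2/(4+\mu)$. The output is $(0,1)$, with error $0.81+O(\mu)$. The point $(1,0)$ has error $0.01+O(\mu)$. In contrast to simulated annealing [20], slower decay here makes the suboptimal answer nearly certain.

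### C. Multilayer Networks.

Let $\ell(w;z)$ be a loss on i.i.d. data $z$, with $w\in\mathbb R^d$ and $d$ fixed. Assume the following near a point $w^*$.

- The population loss $\mathcal L$ is $C^2$, with $\nabla\mathcal L=\mathbb E\nabla\ell$, $\nabla\mathcal L(w^*)=0$ and $H=\nabla^2\mathcal L(w^*)\succ0$.
- $\mathbb Ee^{c|\nabla\ell(w;z)|}$ is bounded for some $c>0$.
- $\operatorname{Cov}\nabla\ell(w;z)\to\sigma^2H$ as $w\to w^*$, for some $\sigma>0$.

These conditions hold for smooth networks of any depth with bounded inputs, if $w^*$ generates the labels and its Fisher matrix is nonsingular. They cover the squared loss with Gaussian label noise, and the cross-entropy loss with $\sigma=1$.

Let $\psi$ round to the grid $w^*+\Delta(\mathbb Z^d-p)$, where $p\in(0,1)^d$ is the position of $w^*$ in its cell. Starting from the trained model $w^0=w^*$, run
$$w^{t+1}=w^t-Rh(1-h)^t\,\nabla\ell(\psi(w^t);z^t),\qquad h=\gamma\Delta^2.$$

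**Theorem VI.1.** *For almost every $p$ and every sufficiently large $R$, there are $c,\gamma_0,\Delta_0>0$ such that the following holds for $\gamma<\gamma_0$ and $\Delta<\Delta_0$. With probability at least $1-e^{-c/\gamma}$, the quantized weights freeze in the order and at the values obtained by running OBQ on this grid from $w^*$, with the full Hessian $H$.*

The proof is in Appendix D. Layer-wise PTQ discards the entries of $H$ that couple different layers. Annealed STE uses all of them.

## VII. CONCLUSION

Under slow geometric decay, straight-through training carries out greedy second-order rounding. The saliencies determine which weight freezes next, at which level, and after how long.

These theorems describe an implicit bias and do not give a faster way to run OBQ. The plateaus are exponentially long in $1/\gamma$, the constants depend on the dimension or block size, and the latent weights are exact real numbers. We have not treated linear or cosine schedules, nor dense high-dimensional covariances without dominant label noise. Both remain open.

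## APPENDIX A. USEFUL LEMMAS

Fix a generic instance and a step $j$ of OBQ. Put $F=F_{j-1}$, $u=u^{j-1}$, $A=H_{FF}^{1/2}$, $r=\sqrt{S_j}$ and $r'=\sqrt{S_j'}$. Define
$$K=\Big\{A(v-u_F):v\in\prod_{i\in F}[v_i^-,v_i^+]\Big\}\subset\mathbb R^F.$$

**Lemma A.1.**

1. *$u_i\in(v_i^-,v_i^+)$ for $i\in F$, and $[H(u-w^\circ)]_F=0$.*
2. *The facet $\{v_{i_j}=\hat v_j\}$ of $K$ lies in the hyperplane $\langle n,\cdot\rangle=r$, where $n$ is its outer unit normal. Moreover, $An$ is a positive multiple of $\varsigma\mathbf 1_{i_j}$, with $\varsigma=\operatorname{sign}(\hat v_j-u_{i_j})$.*
3. *All other facet hyperplanes are at distance at least $r'$ from the origin, and $0<r<r'\le D$.*
4. *$\|u^j-w^\circ\|_H^2=\|u-w^\circ\|_H^2+S_j$.*

*Proof.* Claim 1 holds for $j=1$ by genericity and the optimality of $u^0$. Suppose that it holds at step $j$.

The facet $\{v_i=v_i^\pm\}$ has outer unit normal $\pm A^{-1}\mathbf 1_i/[H_{FF}^{-1}]_{ii}^{1/2}$. Its hyperplane has squared distance $S(i,v_i^\pm)$ from the origin. The two smallest saliencies involve adjacent levels, so they are the two smallest of these squared distances. For every vertex $v$ of the cell that agrees with $u$ outside $F$, claim 1 gives
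$$\|v-u\|_H^2=\|v-w^\circ\|_H^2-\|u-w^\circ\|_H^2\le D^2.$$
This proves claims 2 and 3.

The update (3) reads $A(u_F^j-u_F)=rn$, which gives claim 4. Since $|rn|<r'$, the point $rn$ strictly satisfies every other facet inequality. Also, $H_{FF}(u_F^j-u_F)$ is a multiple of $\mathbf 1_{i_j}$. Hence claim 1 holds at step $j+1$. ∎

**Lemma A.2.** *Let $U_{t+1}=U_t-a_tg_t+N_{t+1}-N_t$, where $N_0=0$, $|N_t|\le\nu$, $0\le a_t\le\nu$, $\sum_ta_t\le R$ and $|g_t|\le G$.*

1. *If $\langle U_t,g_t\rangle\ge0$ for all $t$, then $|U_t|\le|U_0|+\nu+\sqrt{R\nu G(2+G)}$.*
2. *If $\langle U_t,g_t\rangle\ge r|U_t|$ for all $t$, then $|U_t|\le C(r,G)\nu$ whenever $\sum_{s<t}a_s\ge2|U_0|/r$.*

*Proof.* Put $E_t=U_t-N_t$. Then
$$|E_{t+1}|^2\le|E_t|^2-2a_t\langle U_t,g_t\rangle+a_t\nu G(2+G).$$
Summation proves claim 1. For claim 2, let $C_1=2+G(2+G)/r$. If $|E_t|>C_1\nu$, then $|E_{t+1}|^2\le|E_t|^2-a_tr|E_t|$, so $|E_{t+1}|\le|E_t|-a_tr/2$. Otherwise $|E_{t+1}|\le(C_1+G)\nu$. The claim follows by induction. ∎

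**Lemma A.3.** *Under (A1), for every $\nu>0$ and every finite stopping time $k$, conditionally w.h.p.,*
$$\sup_{t\ge k}\Big|\sum_{s=k}^thq^{s-k}\zeta^s\Big|\le\nu.$$

*Proof.* For small $|\lambda|$, Taylor expansion and (A1) give $\log\mathbb E_se^{\kappa\lambda^\top\zeta^s}\le\kappa(o(1)|\lambda|+C|\lambda|^2)$. Take $\lambda=\pm\vartheta q^{s-k}\mathbf 1_i$ and use $\sum_{s\ge k}hq^{s-k}=1$. By the maximal inequality for nonnegative supermartingales, the probability that a given signed coordinate of the sum ever exceeds $\nu'$ is at most $\exp(-[\vartheta\nu'-C\vartheta^2-o(1)]/\gamma)$. Choose $\vartheta>0$ small and take a union bound. ∎

The next lemma constructs the Lyapunov function. We use it in two cases.

- *Ray case:* $\bar r=r'$, $\ K_0=\{p:|p|\le r',\ \langle p,n\rangle\le r\}$, and $\mathcal A=\{sn:s\ge0\}$.
- *Point case:* $\bar r=r$, $\ K_0=\{p:|p|\le r\}$, and $\mathcal A=\{0\}$.

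In both cases $K_0\subset K$, by Lemma A.1. For $\mu>0$, define
$$f(x)=\frac1{\bar r}\max_{p\in K_0}\Big\{\langle x,p\rangle-\frac\mu2|p|^2\Big\}.$$

**Lemma A.4.** *The function $f$ is convex and $1$-Lipschitz, and its gradient is Lipschitz. For $sn\in\mathcal A$,*
$$0\le f(x)\le rs/\bar r+|x-sn|.$$
*If $e$ maximizes $\langle x,\cdot\rangle$ over $K$, then $\langle\nabla f(x),e\rangle\ge0$. If in addition $\operatorname{dist}(x,\mathcal A)\ge\mu\bar r$, then $\langle\nabla f(x),e\rangle\ge\bar r$.*

*Proof.* The maximizer $p$ is the projection of $x/\mu$ onto $K_0$, and $\nabla f(x)=p/\bar r$. This gives the regularity. The bounds on $f$ follow from $0\in K_0$ and $\langle p,n\rangle\le r$.

The optimality conditions give $x=(\mu+\alpha_1)p+\alpha_2n$ with $\alpha_1,\alpha_2\ge0$. Here $\alpha_1=0$ unless $|p|=\bar r$, and $\alpha_2=0$ unless we are in the ray case with $\langle p,n\rangle=r$. Since $p\in K$ and $\langle n,e\rangle\le r$,
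$$0\le\langle x,e-p\rangle\le(\mu+\alpha_1)\langle p,e-p\rangle.$$
Thus $\langle p,e\rangle\ge|p|^2$. Finally, $|p|<\bar r$ implies $\operatorname{dist}(x,\mathcal A)\le\mu|p|<\mu\bar r$. ∎

## APPENDIX B. PROOF OF EXIT THROUGH THE NEAREST FACET

In this appendix, $Y^t$ is an adapted process in $\mathbb R^F$ with
$$qY^{t+1}=Y^t-h(e^t-\hat\zeta^t),\qquad e^t\in\arg\max_{e\in K}\langle Y^t,e\rangle.\tag{6}$$
The noise $\hat\zeta^t$ satisfies (A1)–(A3) at all times, with $H$ replaced by the identity.

For a finite stopping time $k$ and $t\ge k$, put $X^t=q^{t-k}Y^t$ and $a_t=hq^{t-k}$. Then
$$X^{t+1}=X^t-a_t(e^t-\hat\zeta^t),\qquad\sum_{t\ge k}a_t=1.\tag{7}$$
The noise profile enters only through
$$V_k=\sum_{t\ge k}hq^{2(t-k)}\varepsilon_t\in\Big[\frac{\varepsilon_-}2,\frac{\varepsilon_+}{2-h}\Big].$$
The same $V_k$ appears in the upper and lower bounds below. This is why the profile does not affect the choice of exit.

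### A. Upper Bound for Wrong Exits.

**Lemma B.1.** *Fix $0<\rho<M$, and consider either case of Lemma A.4. Let $\mathcal B_k$ be the event that $\operatorname{dist}(Y^t,\mathcal A)>\rho$ whenever $\rho\le h(t-k)\le M$. If $|Y^k-sn|\le\rho$ with $sn\in\mathcal A$, then*
$$\gamma\log\mathbb P_k(\mathcal B_k)\le-\frac{x^2}{2(1+\delta)V_k}+o(1),\qquad x=\Big(\bar r(e^{-\rho}-e^{-M})-\frac{rs}{\bar r}-\rho\Big)_+.$$

*Proof.* Set $\Lambda=2D/\varepsilon_-$. We first show that
$$\mathbb E_t\big[|\kappa\hat\zeta^t|^2e^{\Lambda|\kappa\hat\zeta^t|}\big]=O(\kappa).\tag{8}$$
Take a finite set $\mathcal N$ of unit vectors with $\max_{b\in\mathcal N}\langle b,z\rangle\ge\frac56|z|$ for all $z$. Then
$$|z|^2e^{\Lambda|z|}\le C\sum_{b\in\mathcal N}\big(\cosh(\tfrac32\Lambda\langle b,z\rangle)-1\big).$$
By (A2), each summand has expectation at most $e^{C\kappa}-1$ at $z=\kappa\hat\zeta^t$. This proves (8).

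We may assume $x>0$. Let $\vartheta=x/((1+\delta)V_k)\le\Lambda$, and take $f$ from Lemma A.4 with $\mu=\rho e^{-2M}/\bar r$. Define
$$I_t=\frac\vartheta\gamma\big(f(X^{t+1})-f(X^t)\big),\qquad I_t^0=\vartheta\kappa q^{t-k}\langle\nabla f(X^t),\hat\zeta^t-e^t\rangle,$$
and $Z_t=\kappa|\hat\zeta^t-e^t|$. The regularity of $f$ gives $0\le I_t-I_t^0\le C\gamma Z_t^2$ and $I_t\le\Lambda Z_t$. Therefore
$$e^{I_t}\le e^{I_t^0}+C\gamma Z_t^2e^{\Lambda Z_t}.$$
By (A2), (8) and the boundedness of $e^t$,
$$\gamma\log\mathbb E_te^{I_t}\le-\vartheta a_t\langle\nabla f(X^t),e^t\rangle+\frac{1+\delta}2\vartheta^2hq^{2(t-k)}\varepsilon_t+h\,o(1).$$

Let $k'=k+\lfloor M/h\rfloor+1$ and
$$\Phi=f(X^{k'})-f(X^k)+\sum_{k\le t<k'}a_t\langle\nabla f(X^t),e^t\rangle.$$
Iterating the one-step bound gives
$$\gamma\log\mathbb E_ke^{\vartheta\Phi/\gamma}\le\tfrac12(1+\delta)\vartheta^2V_k+o(1).$$
The set $\mathcal A$ is a cone, and $q^{M/h}\ge e^{-2M}$ for small $h$. On $\mathcal B_k$ we therefore have $\operatorname{dist}(X^t,\mathcal A)\ge\mu\bar r$ for $\rho\le h(t-k)\le M$. Lemma A.4 then gives $\Phi\ge x-o(1)$ on $\mathcal B_k$. Markov's inequality completes the proof. ∎

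### B. Lower Bound for the Greedy Exit.

For $\alpha,\rho'>0$, define the target set
$$\mathcal S=\{Y:|Y-sn|\le\rho'\text{ for some }s\ge r+\alpha\}.$$

**Lemma B.2.** *Let $M$ be sufficiently large in terms of $\alpha$, and let $\rho<1$ satisfy $2e^M\sqrt\rho\le\rho'$. Put $k'=k+\lceil M/h\rceil$. If $|Y^k-sn|\le\rho$ with $0\le s\le r+\alpha$, then*
$$\gamma\log\mathbb P_k(Y^{k'}\in\mathcal S)\ge-\frac{(r+2\alpha-s)^2}{2(1-\rho)V_k}-o(1).$$

*Proof.* Let $\vartheta=(r+2\alpha-s)/V_k$. For $k\le t<k'$, use the alternative law in (A3) with $\lambda_t=\vartheta q^{t-k}n$. By the chain rule, the resulting path law $\mathbb Q$ satisfies
$$\gamma\,\mathrm{KL}(\mathbb Q\|\mathbb P_k)\le\vartheta^2V_k/2+o(1).\tag{9}$$

Define a reference path by $x_k=s$ and
$$x_{t+1}=\big(x_t+a_t(\vartheta\varepsilon_tq^{t-k}-r)\big)_+.$$
For large $M$, we have $x_{k'}\ge s+\vartheta V_k-r-Ce^{-2M}\ge\alpha$.

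We can write $x_{t+1}n=x_tn-a_t(r_tn-\varepsilon_t\lambda_t)$ with $r_t\in[0,r]$, where $r_t=r$ unless $x_t\le hr$. Since $r_tn\in K$ and $\langle n,e^t\rangle\le r$,
$$\langle X^t-x_tn,\ e^t-r_tn\rangle\ge x_t(r_t-r)\ge-hr^2.$$
Let $m_t=\mathbb E^{\mathbb Q}|X^t-x_tn|^2$. Expanding the square and using (A3), we obtain
$$m_{t+1}\le m_t+h\,o(1)(1+m_t)+O(h^2/\kappa).$$
Since $h^2/\kappa=h\gamma$, Gronwall's inequality gives $m_{k'}\le\rho^2+o(1)$. Hence $|X^{k'}-x_{k'}n|\le\sqrt\rho$ with $\mathbb Q$-probability at least $1-\rho-o(1)$.

For small $h$, the factor $q^{k-k'}$ lies in $[e^M,2e^M]$. The last event therefore implies $Y^{k'}\in\mathcal S$, provided that $\alpha e^M\ge r+\alpha$. The claim follows from (9) and the data-processing bound
$$\log\mathbb P_k(\mathcal G)\ge-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P_k)+\log2}{\mathbb Q(\mathcal G)},$$
which holds for every event $\mathcal G$. ∎

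### C. Renewal.

Put $E_-=r^2/((1+\delta)\varepsilon_+)$ and $E_+=r^2/\varepsilon_-$.

**Proposition B.3.** *Suppose that $(1+\delta)r^2<r'^2$. For all $\beta,\rho'>0$ there is $\rho>0$ with the following property. If $|Y^k|\le\rho$ at a finite stopping time $k$, there is a stopping time $T\ge k$ such that, conditionally w.h.p.:*

- *(a) $h(T-k)\le e^{(E_++\beta)/\gamma}$ and $\operatorname{dist}(Y^T,\mathbb R_+n)\le\rho'$;*
- *(b) $\varsigma(AY^t)_{i_j}\ge c$ for all $t\ge T$;*
- *(c) no facet of $K$ contains all the $e^t$ with $h(t-k)\ge e^{(E_--\beta)/\gamma}$.*

*Proof.* We may decrease $\beta$ and $\rho'$. For $0\le s\le r$,
$$\frac{r'-rs/r'}{\sqrt{1+\delta}}>\frac r{r'}\Big(r'-\frac{rs}{r'}\Big)\ge r-s.$$
Choose $\alpha$ small, then $M$ large, then $\rho'$ small, and finally $\rho\le\rho'$ small. By continuity, the cost in the ray case of Lemma B.1 exceeds the cost in Lemma B.2 by a positive constant. This holds uniformly in $s\in[0,r+\alpha]$ and in the noise profile.

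*(a)* Let $T$ be the first time from $k$ on at which $Y^t\in\mathcal S$. Set $k_0=k$, and let $k_{l+1}$ be the first $t\ge k_l+\rho/h$ with $\operatorname{dist}(Y^t,\mathbb R_+n)\le\rho$. If $k_l<T$, then $|Y^{k_l}-sn|\le\rho$ for some $s\in[0,r+\alpha]$. The two lemmas give
$$\mathbb P_k\big(k_l<T,\ k_{l+1}>k_l+M/h\big)\le e^{-c/\gamma}\,\mathbb P_k\big(k_l<T\le k_l+\lceil M/h\rceil\big).$$
At most $J=\lceil(M+1)/\rho\rceil+1$ of the events on the right can occur together. Summing over $l$, we find that w.h.p. every $k_l<T$ satisfies $k_{l+1}\le k_l+M/h$.

By Lemma B.2, from any $k_l<T$ the conditional probability that $T\le k_{l+J}$ is at least $\pi=e^{-(E_++\beta/2)/\gamma}$. With $N=\lceil1/(\pi\gamma)\rceil$, it follows that
$$\mathbb P_k(k_{JN}<T)\le(1-\pi)^N\le e^{-1/\gamma}.$$
Hence $h(T-k)\le MJN$ w.h.p., which proves (a).

*(b)* Restart (7) at $T$. We have $|Y^T-sn|\le\rho'$ for some $s\ge r+\alpha$. Compare $X^t$ with $x_tn$, where
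$$x_t=s-r(1-q^{t-T})\ge\alpha.$$
The point $rn$ belongs to $K$ and maximizes $\langle n,\cdot\rangle$ there. Therefore $\langle X^t-x_tn,e^t-rn\rangle\ge0$. Lemmas A.2(1) and A.3 show that w.h.p. $|X^t-x_tn|\le2\rho'$ for all $t\ge T$. For small $\rho'$, Lemma A.1(2) gives $\varsigma(AX^t)_{i_j}\ge c$. The same bound holds for $Y^t=q^{T-t}X^t$.

*(c)* Now let $k_{l+1}$ be the first $t\ge k_l+\rho/h$ with $|Y^t|\le\rho$. By the point case of Lemma B.1, each return fails with conditional probability at most $e^{-(E_--\beta/3)/\gamma}$. Take $N=\lceil e^{(E_--2\beta/3)/\gamma}\rceil$. Then $k_N$ is finite w.h.p., and $h(k_N-k)\ge\rho N\ge e^{(E_--\beta)/\gamma}$.

Restart (7) at $k_N$. By Lemmas A.2(1) and A.3, w.h.p. $|X^t|\le2\rho$ for all later $t$, and the accumulated noise has norm at most $\rho$. Thus
$$\Big|\sum_{t\ge k_N}a_te^t\Big|\le4\rho<r.$$
This convex combination lies in the interior of $K$, so its terms cannot all lie in one facet. ∎

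## APPENDIX C. PROOF OF THEOREM IV.2

### A. Initial Phase.

Let $g=H(u^0-w^\circ)$ and $\bar w^t=\bar w^0-R(1-q^t)g$. Here $\bar w_i^0=\theta_i$ for $i\in F_0$, and $\bar w_i^0=u_i^0$ otherwise. Optimality and genericity give $g_i=0$ on $F_0$ and $g_iu_i^0<0$ elsewhere. Thus the free coordinates of $\bar w^t$ stay at their thresholds, while the others move outward. In both cases,
$$(w_i^t-\bar w_i^t)(\psi(w_i^t)-u_i^0)\ge0.$$

Work on the event of Lemma A.3 with $k=0$ and a small $\nu$. Apply Lemma A.2(1) with $U_t=H^{-1/2}(w^t-\bar w^t)$ and $g_t=H^{1/2}(\psi(w^t)-u^0)$. This gives
$$|H^{-1/2}(w^t-\bar w^t)|\le|H^{-1/2}(w^0-\bar w^0)|+1\qquad\text{for all }t.\tag{10}$$
Consequently there is $R_1$, independent of $R$, such that the following holds once $R(1-q^t)\ge R_1$: every $i\notin F_0$ has $|w_i^t|\ge\omega$ and $\psi(w_i^t)=u_i^0$. If $F_0$ is empty, the proof is complete.

Otherwise, use $F,A,K,r$ from the first OBQ step. From the time just found, put $U_t=A^{-1}(w_F^t-\theta_F)$ and $g_t=A(\psi(w^t)_F-u_F^0)$. Then
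$$\langle U_t,g_t\rangle\ge\max_{e\in K}\langle U_t,e\rangle\ge r|U_t|.$$
By (10) and Lemma A.2(2), there is $R_*$, independent of $R$, such that
$$|w_F^t-\theta_F|\le C\nu\qquad\text{whenever }R(1-q^t)\ge R_*.\tag{11}$$
For $R>R_*$, let $T_0$ be the first such step. Then $hT_0=O(1)$ and $Rq^{T_0}\to R-R_*>0$. For small $\nu$, the vector $\psi(w^t)$ is a vertex of the cell for all $t\ge T_0$.

### B. Induction over the OBQ Steps.

At step $j$, use the notation of Appendix A and define
$$Y^t=\frac{A^{-1}(w_F^t-\theta_F)}{Rq^t},\qquad e^t=A(\psi(w^t)_F-u_F),\qquad\hat\zeta^t=A^{-1}\zeta_F^t.$$
Call a time $t$ *regular* if $\psi(w^t)$ is a vertex of the cell that agrees with $u$ outside $F$. At a regular time, Lemma A.1(1) turns (4) into the recursion in (6). The vector $e^t$ is a maximizer, because $\psi(w_i^t)=v_i^+$ exactly when $w_i^t\ge\theta_i$.

The noise $\hat\zeta^t$ satisfies (A1)–(A3) with the identity matrix. To see this, apply the assumption to $A^{-1}\lambda$ padded with zeros. This vector has $H$-norm $|\lambda|$, and the corresponding mean of $\hat\zeta^t$ in (A3) is $\varepsilon_t\lambda+o(1)$.

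Start this process at $T_{j-1}$. If a non-regular time occurs, continue (6) from there with auxiliary independent $\mathcal N(0,\varepsilon_tI/\kappa)$ noise. The resulting process satisfies the hypotheses of Appendix B. On the event that the initial phase and all earlier steps succeed, the continuation is never used.

Apply Proposition B.3 and call its stopping time $T_j$. By (b), the weight $i_j$ equals $\hat v_j$ from $T_j$ on, and its latent value has margin at least $cq^t$. Since $An$ is supported on $i_j$, part (a) gives
$$\frac{|w_{F_j}^{T_j}-\theta_{F_j}|}{Rq^{T_j}}\le\|A\|\rho'.$$
For small $\rho'$, this is the initial condition needed at step $j+1$. We choose the tolerances backward from the last step, and finally choose $\nu$ so that (11) supplies the first one.

A union bound over the finitely many steps proves claim 1. We also obtain $t_j\le T_j$, and summing the bounds in (a) gives the upper bound in claim 3. For every $l\le j$, the coordinate $i_j$ belongs to $F_{l-1}$. Part (c) at step $l$ therefore gives
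$$h(t_j-T_{l-1})\ge\exp\Big(\frac1\gamma\Big[\frac{S_l}{(1+\delta)\varepsilon_+}-\beta\Big]\Big).$$
This proves the lower bound in claim 3. Taking $l=j$ gives $t_j>T_{j-1}\ge t_{j-1}$, which is claim 2. ∎

## APPENDIX D. VERIFICATION OF THE NOISE CONDITIONS

### A. Proof of Theorem IV.3.

Here $H=\Sigma$, $w^\circ=w^*$, $\kappa=1/d$ and $\varepsilon_t=\sigma^2$. With $v=\psi(w^t)$ and residual $B=y-\hat y$, the noise is
$$\zeta=H(v-w^*)+\sqrt d\,Bx.$$
It is centered and sub-exponential, uniformly over the finitely many $v$. This gives (A1).

For (A3), shift the conditional mean of $\xi$ given $x$ by $\sigma^2\lambda^\top x/\sqrt d$. The mean of $\zeta$ becomes $\sigma^2H\lambda$, its second moment stays bounded, and the relative entropy is $\sigma^2\|\lambda\|_H^2/(2d)$.

For (A2), put $Z=\lambda^\top x/\sqrt d$, $b=\mathbb E[ZB]$ and $s^2=\mathbb E[Z^2]\,\mathbb E[B^2]$. Then $\kappa\lambda^\top\zeta=ZB-b$. Let
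$$\chi=\frac{D^2}{d\sigma^2}<\frac1{100},\qquad a^2=\frac{\sigma^2\|\lambda\|_H^2}d\le9\chi.$$
At a vertex of the cell, $b^2\le\chi a^2$ and $s^2\le(1+\chi)a^2$. Hence $|b|\le3\chi$ and $(1-b)^2-s^2\ge1-16\chi$. Since $(Z,B)$ is a centered Gaussian pair, $\mathbb Ee^{ZB}=((1-b)^2-s^2)^{-1/2}$. Therefore
$$\log\mathbb Ee^{ZB-b}\le b^2+\frac{s^2}{2((1-b)^2-s^2)}\le\frac{a^2}2\Big(2\chi+\frac{1+\chi}{1-16\chi}\Big)\le\frac{a^2}2(1+25\chi).$$
This is (A2) with $\delta=25\chi$. Finally, $\gamma\log h\to0$, so the factor $h$ can be dropped from the freezing times. ∎

### B. Proof of Theorem VI.1.

Use the coordinates $\tilde w=p+(w-w^*)/\Delta$, in which the grid is $\mathbb Z^d$ and the target is $p$. The instance $(H,p)$ is generic for almost every $p$.

Restrict the levels to $\{-\omega,\dots,\omega\}$. In (10), $\bar w^t$ is now constant and the right-hand side does not depend on $\omega$. For a sufficiently large fixed integer $\omega$, the restriction is therefore w.h.p. never active.

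The restricted recursion has the form (4), with $\kappa=\Delta^2$ and
$$\zeta=H(\tilde v-p)-\Delta^{-1}\nabla\ell(v;z),\qquad v=w^*+\Delta(\tilde v-p).$$
As $\Delta\to0$, Taylor expansion gives $\mathbb E\zeta=o(1)$, uniformly over the finitely many $\tilde v$. Thus
$$\kappa\zeta=-\Delta(\nabla\ell-\mathbb E\nabla\ell)+o(\Delta^2).$$
The exponential moment bound gives (A1). Together with the covariance condition, it also gives
$$\log\mathbb Ee^{\kappa\lambda^\top\zeta}=\Delta^2\big(\sigma^2\|\lambda\|_H^2/2+o(1)\big)$$
for bounded $\lambda$. This is (A2) with $\delta=0$ and $\varepsilon_t=\sigma^2$.

For (A3), tilt the law of $z$ by $e^{\kappa\lambda^\top\zeta}$. The same expansion shows that $\zeta$ then has mean $\sigma^2H\lambda+o(1)$ and second moment $O(\Delta^{-2})$. The relative entropy is $\Delta^2(\sigma^2\|\lambda\|_H^2/2+o(1))$.

Theorem IV.2 thus applies along every sequence $(\gamma,\Delta)\to(0,0)$, with the same constant $c$. This proves the claim. ∎

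## APPENDIX E. PROOF OF THEOREM V.2

Fix $R,\gamma,\tau$, and let $\Xi_l=(H_l,w_l^\circ,w_l^0)$. The feature blocks $\varphi(x_l)$ are independent and centered. Block $l$ therefore follows (4), with $\kappa=1/d$ and accumulated noise
$$N_l^t=\sum_{s<t}\frac{\eta_s}{\sqrt d}\Big(B^s\varphi(x_l^s)-\mathbb E_s[B^s\varphi(x_l^s)]\Big),\qquad B^s=y^s-\hat y^s.$$
Define the common clock $W^t=d^{-1}\sum_{s<t}\eta_s^2\,\varepsilon_g(\psi(w^s))$. We write $\mathrm dN_l^t$ and $\mathrm dW^t$ for one-step increments.

### A. One-Step Moments.

The error $\varepsilon_g$ is bounded above on the grid. By (1), it is at least
$$\frac1d\sum_l\min_{v\in\Omega^m}\|v-w_l^\circ\|_{H_l}^2.$$
A generic target is not a grid point, so this average converges to a positive constant. We can thus fix $\varepsilon_\pm>0$, depending only on the model, such that $2\varepsilon_-\le\varepsilon_g\le\varepsilon_+/2$ on the grid with probability tending to one.

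Given the history, $B^t$ is $\xi^t$ plus $d^{-1/2}$ times a sum of independent centered block terms with bounded moments. Expanding its square gives
$$\mathbb E_t\big[\mathrm dN_l^t(\mathrm dN_{l'}^t)^\top\big]=\mathbf 1_{\{l=l'\}}H_l\,\mathrm dW^t+O(d^{-2}),\qquad\mathbb E_t|\mathrm dN_l^t|^4=O(d^{-2}).\tag{12}$$
Interpolate the paths linearly in $t/d\in[0,\tau]$. By Burkholder's inequality and Kolmogorov's criterion, $(\Xi_1,W,N_1)$ is tight. Let $(\Xi,\bar W,\bar N)$ be a subsequential limit.

### B. Conditional Gaussianity.

For a deterministic step function $\phi:[0,\tau]\to\mathbb R^m$, write $\phi_t=\phi(t/d)$ and put
$$Z_l=\exp\sum_{t<\tau d}\Big(\mathrm i\,\phi_t^\top\mathrm dN_l^t+\tfrac12\phi_t^\top H_l\phi_t\,\mathrm dW^t\Big).$$
These variables and their partial products are uniformly bounded. By (12), each one-step factor of $Z_l$ has conditional mean $1+O(d^{-3/2})$. The same is true of $Z_l\overline{Z_{l'}}$ for $l\ne l'$. Hence, conditionally on the block parameters,
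$$\mathbb E\big[(Z_l-1)\overline{(Z_{l'}-1)}\big]=O(d^{-1/2}).$$

Let $\chi_1,\chi_2$ be bounded continuous functions. The blocks are exchangeable, and $W$ is invariant under their permutation. Therefore
$$\mathbb E\big[\chi_1(W)\chi_2(\Xi_1)(Z_1-1)\big]=\mathbb E\Big[\chi_1(W)\,\frac md\sum_l\chi_2(\Xi_l)(Z_l-1)\Big]\longrightarrow0.$$
Passing to the limit yields
$$\mathbb E\Big[e^{\mathrm i\int\phi^\top\mathrm d\bar N}\ \Big|\ \Xi,\bar W\Big]=e^{-\frac12\int\phi^\top H\phi\,\mathrm d\bar W},$$
where $H$ is the first component of $\Xi$. Given $\Xi$ and the entire path $\bar W$, the process $\bar N$ thus has independent centered Gaussian increments with covariance $H\,\mathrm d\bar W$.

### C. Comparison with a Gaussian Recursion.

By Skorokhod's representation, we may assume that the convergence is almost sure. For each $d$, let $\tilde w^t$ solve (4) with the parameters $\Xi$ and accumulated noise $\bar N(t/d)$.

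Given $(\Xi,\bar W)$, its noises are independent $\mathcal N(0,\varepsilon_tH/\kappa)$ vectors. The $\varepsilon_t$ are then deterministic and lie in $[\varepsilon_-,\varepsilon_+]$ for large $d$. Extend the noises beyond step $\tau d$ with $\varepsilon_t=\varepsilon_-$. Assumption IV.1 holds with $\delta=0$ and no error terms, so Theorem IV.2 applies uniformly in $d$ and $\bar W$.

Suppose that $R>R_*(\Xi)$, that $\gamma$ is small, and that $\gamma\tau>e^{C/\gamma}$, where the constants depend on $\Xi$ and $R$. With conditional probability at least $1-e^{-c/\gamma}$, the vector $\tilde w^{\lfloor\tau d\rfloor}$ rounds to the OBQ output. Its margin is at least $ce^{-2\gamma\tau}$, which does not depend on $d$.

The actual first block follows the same recursion, up to errors in its initial value and accumulated noise that tend to zero uniformly. Here we absorb the difference between the drifts for $\Xi_1$ and $\Xi$ into the noise, using $\sum_tRhq^t=R$. Since $\psi$ is monotone, Lemma A.2(1) applies to
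$$U_t=H^{-1/2}(w_1^t-\tilde w^t),\qquad g_t=H^{1/2}\big(\psi(w_1^t)-\psi(\tilde w^t)\big),$$
where $w_1^t$ denotes the first block. It gives $\max_{t\le\tau d}|w_1^t-\tilde w^t|\to0$. By the margin, the two vectors have the same rounding for large $d$. The OBQ output is locally constant at a generic instance, so it is also the same for $\Xi_1$ and $\Xi$.

By exchangeability, $\mathcal E_d(\tau)$ is at most the probability that the first block is wrong. Every subsequence has a further subsequence to which the argument applies. For a finitely supported law, the constants are uniform over $\Xi$, which proves the quantitative bound. For a general law, we average over $\Xi$ and use Fatou's lemma to obtain
$$\limsup_{\gamma\to0}\ \limsup_{\tau\to\infty}\ \limsup_{d\to\infty}\ \mathcal E_d(\tau)\le\mathbb P\big(R_*(\Xi)\ge R\big).$$
The right-hand side tends to zero as $R\to\infty$.

Finally, each block contributes $O(1/d)$ to $\varepsilon_g$. Formula (5) now follows from (1), Lemma A.1(4) and the law of large numbers. ∎
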